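\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newcommand{\nd}[2]{#1\llbracket #2\rrbracket}
\newcommand{\db}[1]{\underline{#1}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\lt}{{\swarrow}}
\newcommand{\rt}{{\searrow}}
\newcommand{\lsz}[1]{|#1|_\lambda}
\newcommand{\bisim}{\sim_{\mathrm b}}
\newcommand{\sfork}{\sim_{\mathrm{sf}}}
\newcommand{\forkeq}{\sim_{\mathrm f}}
\newcommand{\gv}{\mathrm g}
\DeclareMathOperator{\glob}{globalize}
\DeclareMathOperator{\gscc}{scc}
\DeclareMathOperator{\gstep}{step}
\DeclareMathOperator{\SCC}{SCC}
\DeclareMathOperator{\dup}{dup}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}[definition]{Observation}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

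\title{Sizes as Names: A Short Proof for Hashing\\ Modulo Context-Sensitive $\alpha$-Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blaauwbroek, Ol\v s\'ak and Geuvers proved that fork equivalence and
bisimilarity agree on the subterm occurrences of closed $\lambda$-terms, and
that all occurrences in a term of size $n$ can be hashed modulo this relation
in $O(n\log n)$ time. We give a short, self-contained proof. Name every variable
by the size of the abstraction that binds it. The class of an occurrence is then
characterized by its renamed subterm together with the class of the innermost
binder of its free variables, if it has any. This characterization proves that
the two relations agree, and it is itself a hashing scheme. As in the original
result, hash operations are counted at unit cost, and equal hashes imply
equivalence only in the absence of collisions. An elementary implementation
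takes $O(n\log n)$ time, and the set union structure of Gabow and Tarjan lowers
this to $O(n)$ on a word RAM. We also give a short correctness proof for the
original globalization algorithm.
\end{abstract}

\section{Introduction}

Two closed $\lambda$-terms are $\alpha$-equivalent exactly when they are equal
in de Bruijn notation. For open subterms of larger terms the question is
harder, because the answer should depend on the binders of their free
variables. Blaauwbroek, Ol\v s\'ak and Geuvers~\cite{BOG} introduced
\emph{context-sensitive $\alpha$-equivalence} for this purpose. Their main
result is that a syntactic definition, a graph-theoretic definition and an
$O(n\log n)$ hashing algorithm all describe the same relation. This paper gives
a simpler proof of that result.

\subsection{Problem Description}

We borrow an example from~\cite{BOG}:
\begin{equation}\label{eq:example}
  \lambda t.\ (\lambda x.\ x\ t\ (\lambda y.\ x\ t))\
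  (\lambda z.\ \lambda x.\ x\ t\ (\lambda y.\ x\ t)).
\end{equation}
The two abstractions over $x$ can be shared by a \emph{let}, and so can the two
copies of $x\ t$ inside either of them. \emph{Fork equivalence} is generated by
such sharing steps, and it relates all four copies of $x\ t$. Alternatively,
add an edge from each variable to its binder in the syntax tree. The four
copies are \emph{bisimilar} in the resulting graph. We want to show that these
two relations always agree, and to give each subterm a hash that identifies its
class. Terms must be hashed separately, with results that can be compared
across terms.

De Bruijn indices get in the way of both tasks. They write the four copies as
$\db0\ \db1$, $\db1\ \db2$, $\db0\ \db2$ and $\db1\ \db3$.

\subsection{Sizes as Names}

We instead name a variable by the number of nodes in the abstraction that binds
it. In~\eqref{eq:example}, all four copies become $9\ 21$. These names have two
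useful properties. They are \emph{unambiguous}, because nested abstractions
have different sizes. They are also \emph{invariant}, because bisimilar
abstractions have the same size.

Names alone identify too much: the variables of $\lambda x.\,x\ x$ and of
$\lambda x.\lambda y.\lambda z.\,x$ are all named $4$. The missing information
is held by a single node, the innermost binder of a free variable of the
subterm. We call this node the \emph{anchor}. The binders of all other free
variables lie on the path from the anchor to the root, where their sizes
identify them. The \emph{key} of a subterm therefore lists the renamed subterm,
its renamed anchor, the renamed anchor of that anchor, and so on. We will prove
\[
  \text{fork equivalent}\ \Longrightarrow\ \text{bisimilar}\ \Longrightarrow\
  \text{equal keys}\ \Longrightarrow\ \text{fork equivalent},
\]
with one paragraph for each arrow.

\subsection{Keys versus Globalization}

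The proof in~\cite{BOG}, which is the only earlier proof we know of, is also a
cycle of three implications. It passes through an algorithm, \emph{globalization},
that substitutes descriptions of binders for their variables. For efficiency,
the substitutions are delayed according to an analysis of duplicates in
strongly connected components. The proof follows these substitutions through
three mutually recursive functions and extends bisimilarity to a larger class
of terms. It takes fifteen lemmas and seven
observations~\cite[Appendix~A]{BOG}.

Keys involve no substitution and no extended transition system, and our cycle
takes two lemmas and one observation. We keep one idea from the original cycle:
forks are constructed by induction at the innermost binder of a free
variable~\cite[Theorem~4.1]{BOG}. With sizes as names, the technical lemma
behind that induction reduces to the fact that a node has at most one ancestor
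of each size.

\subsection{Contributions}

Section~\ref{sec:defs} recalls the two relations. Section~\ref{sec:keys}
defines keys, states that they characterize both relations
(Theorem~\ref{thm:main}), and hashes them in $O(n\log n)$ time with unit-cost
hash operations (Theorem~\ref{thm:time}). Section~\ref{sec:proofs} proves the
characterization, which completes the proof of the main result of~\cite{BOG}.
The only external theorem we use is that of Gabow and Tarjan~\cite{GT}, and it
serves only to improve the time to $O(n)$ on a word RAM.

Section~\ref{sec:glob} is not needed for any of this. It shows that the
correctness theorem for globalization itself, with an arbitrary term summary,
also has a short proof.

\section{Definitions}\label{sec:defs}

Term nodes, fork equivalence and bisimilarity are as in~\cite{BOG}. Anchors and
twins are auxiliary notions for our proof.

\subsection{Terms and Positions}

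Terms are finite trees given by $t ::= \db i \mid t\ t \mid \lambda\,t$, where
$i\ge0$ is a de Bruijn index. A \emph{position} is a word over
$\{\dn,\lt,\rt\}$. These letters select the body of an abstraction and the two
sides of an application. We write $t[p]$ for the subterm at $p$, $\varepsilon$
for the empty word, and $\lsz p$ for the number of letters $\dn$ in $p$. The
\emph{shape} of $t$ is the set of its positions, and the \emph{size} of $t$ is
their number. A variable $t[p]=\db i$ is \emph{free} in $t$ if $i\ge\lsz p$. A
term is \emph{open} if it has a free variable and \emph{closed} otherwise.

\subsection{Term Nodes}

\begin{definition}[nodes and binders]
A \emph{node} $u=\nd tp$ consists of a closed term $t$ and a position $p$ of
$t$. Its \emph{subject} is $t[p]$. For a position $q$ of the subject we write
$uq=\nd t{pq}$, and we call $u$ an \emph{ancestor} of $uq$, \emph{proper} if
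$q\ne\varepsilon$. If a node $x$ has subject $\db i$, its \emph{binder}
$\beta(x)$ is the unique node $b$ such that $x=b\dn q$ for some $q$ with
$\lsz q=i$.
\end{definition}

We apply the words shape, size, closed, variable and abstraction to a node
through its subject, and write $|u|$ for the size. A variable $uq$ is free in
$u$ exactly when $\beta(uq)$ is a proper ancestor of $u$. Otherwise
$\beta(uq)=ur$ for a prefix $r$ of $q$. We picture the root at the top.

\begin{definition}[anchor]
The \emph{anchor} $a(u)$ of an open node $u$ is the lowest among the binders of
the variables that are free in $u$.
\end{definition}

\subsection{Fork Equivalence}

A position $q$ is \emph{locally closed} in a term $s$ if every variable that is
free in $s[q]$ is also free in $s$. In that case, $s\langle q\rangle$ denotes
$s[q]$ with $\lsz q$ subtracted from each free index.

\begin{definition}[fork equivalence]
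\emph{Single forks} are given by two rules, in which $r$ is any position for
which the nodes exist.
\begin{description}
\item[closed:] If $t_1[p_1]=t_2[p_2]$ is closed, then
  $\nd{t_1}{p_1r}\sfork\nd{t_2}{p_2r}$.
\item[let-abs:] If $q_1,q_2$ are locally closed in $s=t[p]$ and
  $s\langle q_1\rangle=s\langle q_2\rangle$, then
  $\nd t{pq_1r}\sfork\nd t{pq_2r}$.\footnote{In~\cite{BOG} the condition on
  $q_2$ is implicit in the use of $s\langle q_2\rangle$. It is needed: in
  $(\lambda\,\db0)\ (\lambda\lambda\,\db1)$, an unchecked subtraction would turn
  $\lambda\,\db1$ into $\lambda\,\db0$.} We call $\nd tp$ the \emph{base} of
  this fork.
\end{description}
\emph{Fork equivalence} $\forkeq$ is the transitive closure of $\sfork$.
\end{definition}

Both rules compare two subterms that have the same binding structure inside
and the same binders outside. Saying so once removes all index arithmetic from
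the proofs that follow.

\begin{definition}[twins]
Nodes $u$ and $v$ are \emph{twins} if they have the same shape and, for every
variable $uq$, either
\begin{enumerate}
\item[(i)] $\beta(uq)=ur$ and $\beta(vq)=vr$ for some $r$, or
\item[(ii)] $\beta(uq)=\beta(vq)$, and this node is a proper ancestor of both
  $u$ and $v$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:twins}
The single forks are exactly the pairs $(ur,vr)$ where $u$ and $v$ are twins.
For open twins, one can use let-abs with base $a(u)\dn$.
\end{lemma}
\begin{proof}
Condition (i) says that the two variables are bound within $u$ and $v$ and have
equal indices. So the premise of the first rule describes closed twins.

For the second rule, let $u=cq_1$ and $v=cq_2$, where $c$ has subject $s$. The
positions $q_1,q_2$ are locally closed in $s$ exactly when all free variables
of $u$ and $v$ are bound strictly above $c$. Assume this. In
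$s\langle q_1\rangle$, a variable $uq$ that is bound within $u$ keeps its index,
which is less than $\lsz q$. A free one gets the index $\lsz q+j$, where $j$
counts the abstractions strictly between $\beta(uq)$ and $c$. The same holds
for $v$. For fixed $c$, the number $j$ and the binder determine each other.
Hence $s\langle q_1\rangle=s\langle q_2\rangle$ if and only if $u$ and $v$ are
twins. Finally, open twins have the same anchor by (ii), so $c=a(u)\dn$
satisfies our assumption.
\end{proof}

In particular, fork equivalent nodes have the same shape, and for each of their
positions $q$,
\begin{equation}\label{eq:descend}
  u\forkeq v\quad\Longrightarrow\quad uq\forkeq vq.
\end{equation}

\subsection{Bisimilarity}

\begin{definition}[bisimilarity]
A node $u$ has a transition labeled $d\in\{\dn,\lt,\rt\}$ to $ud$ whenever that
node exists. A variable $x$ has a transition labeled $\uparrow$ to $\beta(x)$.
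A relation on nodes is a \emph{bisimulation} if related nodes have the same
outgoing labels, and their successors under each label are again related. We
write $u\bisim v$ if some bisimulation relates $u$ and $v$.
\end{definition}

As usual, $\bisim$ is both an equivalence relation and a bisimulation.

\section{Deciding Context-Sensitive $\alpha$-Equivalence Through Keys}
\label{sec:keys}

\subsection{Named Forms and Keys}

\begin{definition}[named form, key]
The \emph{named form} $N(u)$ is the subject of $u$ with every variable $x$,
free or bound, replaced by the number $|\beta(x)|$. The \emph{key} of $u$ is
the list
\[
  K(u)=\begin{cases}
    N(u):[\,] & \text{if $u$ is closed,}\\
    N(u):K(a(u)) & \text{if $u$ is open.}
  \end{cases}
\]
\end{definition}

The recursion ends because $a(u)$ is a proper ancestor of $u$. The name of a
variable does not depend on $u$, so $N(uq)=N(u)[q]$. In
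term~\eqref{eq:example}, each copy of $x\ t$ has the same key of length three:
first $9\ 21$, then $\lambda\,(9\ 21\ (\lambda\ 9\ 21))$, and then the named
form of the root.

\begin{theorem}[main theorem]\label{thm:main}
For all nodes $u$ and $v$, of the same or of different closed terms,
\[
  u\forkeq v\quad\Longleftrightarrow\quad u\bisim v
  \quad\Longleftrightarrow\quad K(u)=K(v).
\]
\end{theorem}

The proof is in Section~\ref{sec:proofs}. We first turn keys into hashes.

\subsection{A Concrete Hashing Procedure}

A key is an expression built from the constructors $\mathsf{var}(k)$,
$\mathsf{lam}$, $\mathsf{app}$, $\mathsf{cons}$ and $\mathsf{nil}$. Interpret
these as operations on a type of hashes, and let $H(u)$ be the value of $K(u)$.
By Theorem~\ref{thm:main}, equivalent nodes always have equal hashes. The
converse holds if the operations are injective with disjoint images. This is
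the same hypothesis as in~\cite[Section~3.3]{BOG}, and hash-consing~\cite{FC}
enforces it at the price of one table operation per constructor call.

The following procedure computes $H$ on one closed term. All nodes start
unmarked, and $\mathsf{find}(x)$ returns the lowest unmarked ancestor of $x$.
\begin{enumerate}
\item Compute the size of every node, the binder of every variable, and the
  list of variables bound by every abstraction.
\item Bottom-up, compute the value $h(u)$ of $N(u)$. It is
  $\mathsf{var}(|\beta(u)|)$, $\mathsf{lam}(h(u\dn))$ or
  $\mathsf{app}(h(u\lt),h(u\rt))$, according to the kind of $u$.
\item For each abstraction $b$ in post-order, and each variable $x$ bound by
  $b$, do
  \[
    \textbf{while } (w:=\mathsf{find}(x))\ne b \textbf{ do }
    \{\,A[w]:=b;\ \text{mark } w\,\}.
  \]
\item Top-down, set $H(u):=\mathsf{cons}(h(u),H(A[u]))$ if $u$ is marked, and
  $H(u):=\mathsf{cons}(h(u),\mathsf{nil})$ otherwise.
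\end{enumerate}

\subsection{Algorithmic Complexity}

We work on a RAM whose words can hold a pointer or a size, and we count each
hash operation as one step.

\begin{theorem}\label{thm:time}
Given the syntax tree of a closed term of size $n$, the procedure computes
$H(u)$ for all its nodes with $O(n)$ hash operations. It can be implemented in
$O(n\log n)$ time with lists and arrays, and in $O(n)$ time using~\cite{GT}.
\end{theorem}
\begin{proof}
For correctness we must show that step~3 computes the anchors. A variable $x$
is free in exactly the nodes on the path from $x$ up to, but excluding,
$\beta(x)$. An abstraction $b$ is unmarked during its own turn, since only its
proper ancestors can mark it and they come later. So this turn marks exactly
those unmarked nodes that have a free variable bound by $b$. The ancestors of
any node take their turns from the lowest upward. Thus every open node $w$
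receives $A[w]=a(w)$, and closed nodes stay unmarked.

Steps 1, 2 and 4 are linear traversals. In step~1, binders are looked up in an
array holding the abstractions on the current path. Step~3 marks at most $n$
nodes. It calls $\mathsf{find}$ at most $2n$ times, since each call either
leads to a mark or ends the loop of a variable.

To implement step~3, group the nodes by their value of $\mathsf{find}$. Marking
$w$ merges its group with that of its parent. Let each node point to a record
holding the members of its group and their common value of $\mathsf{find}$. In
a merge, move the members of the smaller group. A node moves only when its
group at least doubles, hence at most $\log_2n$ times. This gives $O(n\log n)$.

Gabow and Tarjan~\cite{GT} prove the following for a rooted tree on $n$ nodes
that is known in advance. Starting from singletons, any sequence of $m$
operations, each of which merges the set of a node with that of its parent or
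asks for the topmost node in the set of a node, can be executed on a RAM in
$O(m+n)$ time. Here $m\le3n$, which gives $O(n)$.
\end{proof}

\section{Correctness Proofs}\label{sec:proofs}

Sizes increase strictly on the way from a node to the root. This has the
following immediate consequences.

\begin{observation}\label{obs:size}
A node has at most one ancestor of each size. A variable $uq$ is free in $u$ if
and only if $N(u)[q]>|u|$. If $N(u)[q]$ is the least name in $N(u)$ that
exceeds $|u|$, then $a(u)=\beta(uq)$.
\end{observation}

\begin{lemma}\label{lem:names}
Let $N(u)=N(v)$. If $u$ is closed, or if $a(u)$ is an ancestor of $v$, then $u$
and $v$ are twins.
\end{lemma}
\begin{proof}
The shapes agree. For a variable $uq$, the node $\beta(vq)$ is the unique
ancestor of $vq$ of size $|\beta(uq)|$. If $\beta(uq)=ur$, then $vr$ is such an
ancestor, and (i) holds. Otherwise $\beta(uq)$ is an ancestor of $a(u)$, and
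hence of $v$. It is a proper one because its size exceeds $|u|=|v|$. By
uniqueness it equals $\beta(vq)$, and (ii) holds.
\end{proof}

The next three theorems together prove Theorem~\ref{thm:main}.

\begin{theorem}
If $u\forkeq v$, then $u\bisim v$.
\end{theorem}
\begin{proof}
For twins $w,w'$, take all pairs $(wr,w'r)$ together with the identity
relation. Downward transitions preserve this relation because the shapes agree,
and upward transitions preserve it by (i) and (ii). So it is a bisimulation. By
Lemma~\ref{lem:twins}, every single fork lies in $\bisim$, which is transitive.
\end{proof}

\begin{theorem}
If $u\bisim v$, then $K(u)=K(v)$.
\end{theorem}
\begin{proof}
Bisimilar nodes admit the same sequences of downward transitions, so they have
the same shape and size. For each variable $uq$, following $q$ and then
$\uparrow$ gives $\beta(uq)\bisim\beta(vq)$. These binders therefore have equal
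sizes, and so $N(u)=N(v)$. By Observation~\ref{obs:size}, either both nodes are
closed and we are done, or $a(u)=\beta(uq)$ and $a(v)=\beta(vq)$ for one and
the same $q$. In the second case $a(u)\bisim a(v)$, and induction on the length
of $K(u)$ gives $K(a(u))=K(a(v))$.
\end{proof}

\begin{theorem}
If $K(u)=K(v)$, then $u\forkeq v$.
\end{theorem}
\begin{proof}
We use induction on the length of the key. We have $N(u)=N(v)$. If the length
is one, then $u$ is closed, and Lemmas~\ref{lem:names} and~\ref{lem:twins} give
$u\sfork v$. Otherwise $K(a(u))=K(a(v))$, so $a(u)\forkeq a(v)$ by induction.
Write $v=a(v)q$ and put $w=a(u)q$. By~\eqref{eq:descend}, $w$ exists and
$w\forkeq v$. Moreover,
\[
  N(w)=N(a(u))[q]=N(a(v))[q]=N(v)=N(u).
\]
Since $a(u)$ is an ancestor of $w$, the same two lemmas give $u\sfork w$. Hence
$u\forkeq v$.
\end{proof}

\section{Correctness of Globalization}\label{sec:glob}

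We now show that the algorithm of~\cite[Section~3.2]{BOG} computes the same
relation. We do not revisit its running time, since Theorem~\ref{thm:time}
already supplies the bound for hashing.

\subsection{The Algorithm}

A \emph{$g$-term} is a term that may also have leaves $\gv(s)$, where $s$ is a
$g$-term. Such a leaf is closed, and neither positions nor substitutions enter
it. Nodes and the two fork rules are defined for $g$-terms as before. Fix a
\emph{summary} $S$, that is, any function on $g$-terms that takes equal values
on the subjects of fork equivalent nodes. Size is one example.

For a closed $g$-term $R$, let $\SCC(R)$ be the set of positions $q$ such that
$R[p]$ is open for every nonempty prefix $p$ of $q$. Put
\[
  \dup(R)=\{R[q] \mid q,q'\in\SCC(R)\setminus\{\varepsilon\},\ q\ne q',\
  S(R[q])=S(R[q'])\}.
\]
For a list $\sigma=[\sigma_0,\sigma_1,\dots]$ of leaves, $s\sigma$ is the
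simultaneous substitution that replaces each variable $s[q]=\db{\lsz q+i}$,
$i\ge0$, by $\sigma_i$. The algorithm is
\begin{align*}
  \glob(R)&=\gscc(R,[\,],R),\\
  \gscc(R,\sigma,\lambda\,s)&=\lambda\,\gstep(R,\ \gv(R\ s):\sigma,\ s),\\
  \gscc(R,\sigma,s\ s')&=\gstep(R,\sigma,s)\ \gstep(R,\sigma,s'),\\
  \gscc(R,\sigma,s)&=s\sigma\qquad\text{if $s$ is a leaf},\\
  \gstep(R,\sigma,s)&=\begin{cases}
    \glob(s\sigma)&\text{if $s$ is closed or $s\in\dup(R)$,}\\
    \gscc(R,\sigma,s)&\text{otherwise.}
  \end{cases}
\end{align*}
For a node $u=\nd tp$ of a closed $\lambda$-term, write $G(u)=\glob(t)[p]$.

\begin{theorem}[correctness of globalization]\label{thm:glob}
For every summary and all nodes $u,v$ of closed $\lambda$-terms, $G(u)=G(v)$ if
and only if $u\bisim v$.
\end{theorem}

We describe a run of $\glob(t)$ in terms of the nodes of $t$. There is one call
of $\gscc$ per node. A node is a \emph{restart} if this call is made by
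$\glob$, as it is for the root. At an abstraction $b$, the call creates a leaf
$\gv(R\ s)$, which we call the \emph{label} $\ell(b)$. Let $C(u)$ be the subject
of $u$ with every free variable $x$ replaced by $\ell(\beta(x))$. If $u=\rho q$,
where $\rho$ is the lowest ancestor of $u$ that is a restart, then the
\emph{address} of $u$ is the pair $(C(\rho),q)$.

\begin{lemma}\label{lem:run}
Let $u$ have address $(R,q)$.
\begin{enumerate}
\item[(a)] $G(u)=\glob(R)[q]$. If $u$ is a variable, then
  $G(u)=\ell(\beta(u))$.
\item[(b)] If $q\ne\varepsilon$, then $q\in\SCC(R)$ and $R[q]\notin\dup(R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We claim that the call at $u=\rho q$ is $\gscc(R,\sigma,R[q])$, where $\sigma$
lists the labels of the abstractions passed along $q$, lowest first, so that
$R[q]\sigma=C(u)$. This holds at the root. If it holds at $u$, then for a child
$ud$ the function $\gstep$ receives $R[qd]$ and the list for $qd$. It either
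calls $\glob(C(ud))$, making $ud$ a restart, or passes its arguments on to
$\gscc$. In both cases the claim holds at $ud$. Part (a) follows because the
algorithm preserves abstractions and applications, and returns
$R[q]\sigma=C(u)$ at a leaf. Part (b) holds because the test in $\gstep$ failed
at every nonempty prefix of $q$.
\end{proof}

By Theorem~\ref{thm:main}, the following two implications prove
Theorem~\ref{thm:glob}.

\subsection{Equal Outputs imply Bisimilarity}

We first show that the label of an abstraction determines its address $(R,q)$.
The label is $\gv(R\ s)$ with $R[q]=\lambda\,s$. So another abstraction with
this label has an address $(R,q')$ with $R[q']=R[q]$. If one of $q,q'$ is
empty, then so is the other, by size. If both are nonempty and they differ,
then both lie in $\SCC(R)$ and $R[q]\in\dup(R)$, contrary to
Lemma~\ref{lem:run}(b). Thus $q=q'$.

By Lemma~\ref{lem:run}(a), $\ell(b)$ therefore determines $G(b)$. It follows
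that the relation $G(u)=G(v)$ is itself a bisimulation. Indeed, $G(u)$ shows
whether $u$ is an abstraction, an application or a variable. For a downward
transition, $G(ud)=G(u)[d]$. For a variable, $G(u)=\ell(\beta(u))$ determines
$G(\beta(u))$. \qed

\subsection{Fork Equivalence implies Equal Outputs}

The idea here, that the two sides of a fork trigger the test in $\gstep$, is
from~\cite[Appendix~A.2]{BOG}. By Lemma~\ref{lem:twins} and $G(ur)=G(u)[r]$, it
suffices to prove $G(u)=G(v)$ for distinct twins $u,v$. Twins satisfy
$C(u)=C(v)$. We show that both are restarts, so that they have the same address
and Lemma~\ref{lem:run}(a) applies. By symmetry, we need only consider $u$.

Suppose that $u=\rho q$ has address $(R,q)$ with $q\ne\varepsilon$. Then
$q\in\SCC(R)$, so $R[q]$ is open, and some free variable of $u$ has its binder
$b$ at or below $\rho$. By (ii), $b$ also binds a free variable $y$ of $v$.
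Hence $v=\rho q'$ with $q'\notin\{\varepsilon,q\}$. Let $p$ be a nonempty prefix
of $q'$. Either $\rho p$ is an ancestor of $b$, and then $p$ is a prefix of
$q$, or $y$ is free in $\rho p$. In both cases $R[p]$ is open, so
$q'\in\SCC(R)$.

By Lemma~\ref{lem:twins}, $u$ and $v$ satisfy the premises of let-abs with base
$a(u)\dn$, which lies below $\rho$. Passing to $R$ either leaves two
corresponding variables of $u$ and $v$ alone, or replaces both by the same
label. So the premises still hold in $R$, and $\nd Rq\sfork\nd R{q'}$. Then
$S(R[q])=S(R[q'])$ and $R[q]\in\dup(R)$, contrary to Lemma~\ref{lem:run}(b).
\qed

\begin{remark}
The appendix and the code of~\cite{BOG} use the label $\gv(R\ (\lambda\,s))$ in
place of $\gv(R\ s)$, which changes nothing above. Their naive algorithm
substitutes the label $\ell(b)=\gv(C(b))$ immediately at every abstraction.
There $G(u)$ is a function of $C(u)$. So twins have equal outputs and $\ell(b)$
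determines $G(b)$, which gives both implications for that algorithm as well.
\end{remark}

\section{Related and Future Work}

\paragraph{Canonical Names.}
Computing the name of a binder from its body is an established technique. See
the height functions of Sato and Pollack~\cite{SP} and the circular programs of
Axelsson and Claessen~\cite{AC}. Sizes also appear in~\cite{BOG}, where they
decide when to substitute, and the proofs there use the fact that bisimilar
nodes have equal shapes. Our contribution is to use this invariant as the name,
and to observe that the anchor then carries all the remaining information.

\paragraph{Bisimulation and Scopes.}
Grabmayer and Rochel~\cite{GR13,GR14} compute maximal sharing by bisimulation
collapse, in the more general setting of terms with \emph{letrec}. The chain
$a(u),a(a(u)),\dots$ corresponds to their abstraction prefix under eager scope
closure. Our computation of anchors follows the pattern of Tarjan's
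analysis of nested loops by set union~\cite{Tarjan}. Condoluci, Accattoli and
Sacerdoti Coen~\cite{CAS} test two terms with sharing for equality in linear
time, by comparing shapes first and binders afterwards.

\paragraph{Ordinary $\alpha$-Equivalence.}
Maziarz et al.~\cite{Maziarz} hash subterms modulo ordinary $\alpha$-equivalence
in $O(n\log^2n)$ time, and faster methods for that problem are described
in~\cite{purple}. When all binders of a closed term have distinct names, their
relation is our twin relation. By Lemma~\ref{lem:names}, two nodes with equal
named forms are twins exactly when they are closed or have the same anchor. The
ordinary relation thus asks for equal anchors where the context-sensitive one
asks for equivalent anchors.

\paragraph{Limitations.}
We have not measured the practical speed of the new procedure. Our argument
also needs finite trees, so that sizes grow strictly toward the root. It does
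not address the hashing of mutually recursive terms or of general transition
systems, which is raised as future work in~\cite{BOG}.

\end{document}
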